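\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\wtO}{\widetilde{O}}
\newcommand{\nuh}{\widehat{\nu}}
\newcommand{\cs}{c^\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf The Sample Complexity of Multi-Group Learning\\ with Separate ERM Oracles}
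\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-group learner must output one predictor that nearly matches the best hypothesis on each group in a large family. The known oracle-based learners for general families optimize over a group and a hypothesis jointly, which can be intractable even when each class is easy on its own. We determine, up to logarithmic factors, how many samples are needed with one empirical risk minimization (ERM) oracle for the groups and another for the hypotheses. Suppose that the Bayes classifier agrees on each group with some hypothesis and that each label is flipped with probability at most $\eta$. Then separating the oracles multiplies the sample complexity for excess risk $\eps$ by $1+\eta/\eps$. Without noise, we obtain a decision list from $\wtO(d/\eps)$ samples and $\wtO(1/\eps)$ calls, where $d$ is the total VC dimension. This solves the open problem of attaining the fast group-realizable rate with oracles. With noise, the sample complexity is of order $d/\eps^{3/2}$ for uniform noise, $d/\eps^2$ for Massart noise, and $d/\eps^3$ for arbitrary noise, against $d/\eps$, $d/\eps$, and $d/\eps^2$ with unlimited computation. The lower bounds hold against exact oracles and exponentially many calls. We also locate, at about $\eps^2/(\eps+\eta)$, the level of misspecification beyond which no number of samples suffices.
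\end{abstract}

\section{Introduction}

Consider a model that predicts whether a shipment will arrive late. Its owner has two tools. An audit searches a large family of subpopulations, such as all routes through the network, for the one on which the model makes the most mistakes. A training procedure fits a new model to any data it is given. The owner would like to combine these tools into a single predictor that is as good on every route as a model trained for that route.

This is multi-group learning \citep{rothblum,tosh}. Given a class $\cG$ of groups $g\subseteq\cX$, a class $\cH$ of classifiers $h:\cX\to\{-1,+1\}$, and samples of $(X,Y)$, the goal is a predictor $f$ whose \emph{multi-group excess risk}
\[
 \Err(f)=\sup_{g\in\cG,\,h\in\cH}\Bigl(\Pr\{X\in g,\ f(X)\ne Y\}-\Pr\{X\in g,\ h(X)\ne Y\}\Bigr)
\]
is at most $\eps$. Let $d_G,d_H\ge1$ bound the VC dimensions of the classes, and let $d=d_G+d_H$.

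\citet{okoroafor} attains the optimal sample complexity $\wtO(d/\eps^2)$ with polynomially many calls to an ERM oracle over \emph{pairs} $(g,h)$. Such an oracle is much stronger than the two tools above: the same paper shows that it can be NP-hard to implement when each class has linear-time ERM. That paper avoids the pair oracle when each input lies in few groups and these can be listed, and it asks what separate oracles can do otherwise.

A related problem is open without noise. If every group has a hypothesis that is correct on it, then $\wtO(d/\eps)$ samples suffice \citep{ardeshir}. The known ways to get this rate solve an NP-hard problem or list groups, and the known oracle-based rate for general VC classes is about $\eps^{-2}$. We study the following questions. The first is posed by \citet{ardeshir} and \citet{okoroafor}, and the second by \citet{okoroafor}.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
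\item \emph{Is the fast noiseless rate attainable with oracles for all VC classes of groups?}
\item \emph{When do separate oracles for $\cG$ and $\cH$ give the optimal rate?}
\item \emph{When they do not, how many more samples are needed?}
\end{enumerate}

The answer to the first question is yes, and separate oracles are enough. The other two are governed by the label noise. An audit sees the errors of a predictor, but it cannot tell avoidable errors from noise. The learner therefore has to retrain wherever the noise is, and our results say exactly what this costs.

\subsection{Main results}

Let $\cs$ be a Bayes classifier. A distribution has \emph{noise at most $\eta$} if $\Pr\{Y\ne\cs(X)\mid X\}\le\eta$ always, so $\eta=1/2$ is no restriction. It is \emph{well specified} if $\cs$ agrees on each group with some member of $\cH$, which may depend on the group. More generally, its \emph{misspecification} is
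\[
 \mu=\sup_{g\in\cG}\inf_{h\in\cH}\Bigl(\Pr\{X\in g,\ h(X)\ne Y\}-\Pr\{X\in g,\ \cs(X)\ne Y\}\Bigr).
\]
A \emph{separate-oracle learner} accesses the classes only through a weighted ERM oracle for $\cG$ and one for $\cH$ (Definition~\ref{def:oracle}). The notation $\wtO$ hides factors polylogarithmic in $d$, $1/\eps$, and $1/\delta$, and $c_0>0$ is a small absolute constant.

\begin{theorem}[Learning with separate oracles]\label{thm:main}
Let $\eps,\delta\in(0,1)$, $\eta\in[0,1/2]$, and $\beta=\max\{1-2\eta,\eps\}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Upper bound.} A separate-oracle learner (Algorithm~\ref{alg:main}) uses
\[
 \wtO\Bigl(\frac{d_G+\log(1/\delta)}{\eps}+\Bigl(1+\frac\eta\eps\Bigr)\frac{d_H+\log(1/\delta)}{\beta\eps}\Bigr)
\]
samples and $\wtO(1/\eps)$ oracle calls, and outputs a decision list $f$ of groups and hypotheses. If the noise is at most $\eta$ and $\mu\le c_0\eps^2/((\eps+\eta)\log(2/\eps))$, then $\Err(f)\le\eps$ with probability at least $1-\delta$.
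\end{enumerate}
Now suppose that $\eps\le1/32$ and $k=\min\{d_G,d_H\}/\log_2(1/\eps)\ge512$, and fix a separate-oracle learner that uses $n$ samples and at most $2^{k/32}$ calls.
\begin{enumerate}[label=(\alph*),leftmargin=2em,start=2]
\item \emph{Lower bound.} If
\[
 n\le\frac{c_0}{\log(1/\eps)}\Bigl(1+\frac\eta\eps\Bigr)\frac{d_H}{\beta\eps},
\]
then for some classes of VC dimensions at most $d_G$ and $d_H$ and some well-specified distribution with noise at most $\eta$, its output has $\Err>\eps$ with probability at least $2/3$.
\item \emph{Misspecification.} The same conclusion holds for every $n$ if, in place of a well-specified distribution, we allow $\mu\le40\eps^2/(\eps+\eta)$.
\end{enumerate}
\end{theorem}

With unlimited computation, the well-specified problem has sample complexity $d/(\beta\eps)$ up to logarithms (Proposition~\ref{prop:unrestricted}). When $d_G$ and $d_H$ are comparable, the price of separate oracles is therefore $1+\eta/\eps$. It is negligible exactly when the noise is at most about the target accuracy. Parts~(a) and~(c) also determine the tolerable misspecification to within one logarithmic factor. The case $\eta=0$ answers the first question.

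\begin{corollary}[Fast rate under group realizability]\label{cor:real}
Suppose that every group has a hypothesis that is almost surely correct on it. For $\gamma\in(0,1]$, Algorithm~\ref{alg:main} with accuracy $\gamma\eps$ uses $\wtO((d+\log(1/\delta))/(\gamma\eps))$ samples and, with probability at least $1-\delta$, has conditional error at most $\eps$ on every group of probability at least $\gamma$. It needs only two operations: finding a group that contains the most points of a given list, and finding a hypothesis consistent with a realizable sample.
\end{corollary}

The corollary gives polynomial-time learners in cases where a pair oracle is out of reach. Let each input consist of an edge of a directed acyclic graph and a vector in $\mathbb R^D$. Let the groups be the paths with at most $b$ edges, and let $\cH$ be the halfspaces. The two operations are dynamic programming and linear programming, and $\wtO((b+D)/(\gamma\eps))$ samples suffice, whatever the size of the graph. Here an input can lie in exponentially many groups, and pair ERM contains agnostic ERM for halfspaces, which is NP-hard \citep{johnson}.

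The hard instances for Theorem~\ref{thm:main}(b) hide errors by varying the noise rate. Our second theorem shows that a polynomial gap remains when the rate is constant and known.

\begin{theorem}[Uniform noise]\label{thm:rcn}
Fix $\eta\in(0,1/2)$, and consider well-specified distributions in which every label is flipped with probability exactly $\eta$. Constants may depend on $\eta$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Given $\eta$, a separate-oracle learner attains $\Err\le\eps$ with probability at least $1-\delta$ from $\wtO((d+\log(1/\delta))/\eps^{3/2})$ samples and $\wtO(1/\eps)$ calls.
\item If $\eps$ is small enough and $k=\min\{d_G,d_H\}\ge512$, every separate-oracle learner that makes at most $2^{k/32}$ calls and succeeds with probability more than $1/3$ needs $\Omega(k/\eps^{3/2})$ samples.
\end{enumerate}
\end{theorem}

The table collects the rates for $d_G=d_H$, without logarithmic factors. The first four rows are well specified, and $\eta\in(0,1/2)$ is a constant.
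\begin{center}
\begin{tabular}{lcc}
\toprule
 & Unlimited computation & Separate oracles\\
\midrule
No noise & $d/\eps$ & $d/\eps$\\
Noise exactly $\eta$ & $d/\eps$ & $d/\eps^{3/2}$\\
Noise at most $\eta$ & $d/\eps$ & $d/\eps^2$\\
Arbitrary noise & $d/\eps^2$ & $d/\eps^3$\\
Agnostic & $d/\eps^2$ & unbounded\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows, a pair oracle attains the rate of the middle column \citep{okoroafor}.

\subsection{Related work}

\paragraph{Multi-group learning.}
The problem was formulated online by \citet{blum} and in the batch setting by \citet{rothblum}. \citet{tosh} obtain near-optimal rates by enumerating groups. They also introduce \textsc{Prepend}, which repeatedly puts an improving pair at the front of a decision list; see also \citet{globus}. Its sample complexity is about $\eps^{-3}$ in general and $\eps^{-2}$ under group realizability. \citet{zhang} improve the first exponent to $5/2$ for finite classes by adding noise. Our algorithm uses the same kind of update. The new ingredients are its schedule of samples and thresholds, and the potential that analyzes it.

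\paragraph{Fast rates.}
\citet{ardeshir} obtain the rate $d/\eps$ by ERM over group-realizable concepts and prove that this ERM is NP-hard. \citet{bergama,bergamb} sharpen the statistical theory of this setting, and \citet{sun} extend fast rates to a relaxation of realizability. \citet{okoroafor} obtains the fast rate with an oracle for $\cH$ under bounded membership with listing. Our noise models are those of \citet{angluin} and \citet{massart}.

\paragraph{Joint and separate oracles.}
\citet{globus} and \citet{deng} discuss alternating between the two oracles as a heuristic for the joint problem. The hardness result of \citet{okoroafor} concerns implementing the pair oracle and does not constrain other learners. For multicalibration, \citet{okoroaformc} shows that ERM access can cost a factor $1/\eps$ in samples; this is the closest precedent for our gaps.

\paragraph{Techniques.}
Greedy covering with an Occam bound goes back to \citet{blumer}, and running a thresholded greedy algorithm on successive samples resembles the sample-and-prune method of \citet{kumar}. Hiding a solution in a random instance is standard in oracle lower bounds; see, for example, \citet{hazan}. Varying the noise rate to cancel correlations appears in statistical query lower bounds for Massart noise \citep{diakonikolas}. The product of a group and a hypothesis in our main hard instance is also used in the statistical lower bound of \citet{okoroafor}.

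\subsection{Technical overview}

\paragraph{Obstacles.}
Without noise, polynomial sample complexity is easy: find the group with the most errors, retrain on it, and repeat. This may take $1/\eps$ steps. Picture a grid in which each of the $1/\eps$ rows and columns is a group. A hypothesis trained on a row errs on mass about $d/n$, and the errors of all rows may fall in one column. The training sample does not reveal this, so the analysis needs $n\ge d/\eps^2$. A fresh sample for each step costs the same.

\paragraph{The upper bound.}
We use only $O(\log(1/\eps))$ samples, one per epoch. Progress is measured by the largest amount of error that can be collected by a union of groups, when each group in the union costs $\lambda$. In an epoch, we greedily select groups whose uncovered empirical error is slightly above $\lambda$. The potential bounds the number of selected groups. That number in turn bounds both the overfitting of the cover and the error introduced by retraining. At a slightly higher price, the potential therefore halves in each epoch, until it reaches the noise level $\eta$. About $\eta/\eps$ groups then cover the remaining errors, and each is trained to accuracy $\eps^2/\eta$.

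\paragraph{The lower bound.}
We plant a group and a hypothesis that are each independent of the label, although the hypothesis is useful on the group. Among exponentially many random decoys, neither oracle returns them. Well-specification forces us to add a correct hypothesis for each decoy group. Such a hypothesis is informative only on its own group, and that group meets only a small part of the planted one. It stays hidden until the sample carries about $d_H$ bits of information about it.

\paragraph{Uniform noise.}
A constant noise rate cannot hide errors, but it slows the audit. Detecting excess risk $\eps$ on a group of mass $p$ takes $dp/\eps^2$ samples. Retraining on about $1/p$ groups of that mass takes $d/(p\eps)$ samples. The two costs meet at $p=\sqrt\eps$.

\section{Preliminaries}

\paragraph{Predictors and risks.}
We identify groups with their indicators and make the usual measurability assumptions. The letter $C$ denotes absolute constants. For a loss $\ell$, a predictor $f$, and $A\subseteq\cX$, let
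\[
 L(f;A)=\E\bigl[\one_A(X)\,\ell(f(X),Y)\bigr],\qquad \cE(f;A)=L(f;A)-L(\cs;A).
\]
Since $\cs$ minimizes the conditional loss at each input, $\cE(f;\cdot)$ is a nonnegative measure, and $\Err(f)\le\sup_g\cE(f;g)$. Unless stated otherwise, $\ell$ is the zero-one loss. With $\eta(x)=\Pr\{Y\ne\cs(x)\mid X=x\}$, we then have
\begin{equation}\label{eq:excess}
 \cE(f;A)=\E\bigl[\one_A(X)(1-2\eta(X))\one\{f(X)\ne\cs(X)\}\bigr].
\end{equation}
For a randomized predictor, all of these are averaged over its predictions.

\paragraph{Oracles.}
\begin{definition}[Separate-oracle learner]\label{def:oracle}
A \emph{weighted ERM oracle} for a class takes a finite list of inputs $x_i$ with real weights $w_i$ and returns a member $F$ maximizing $\sum_iw_iF(x_i)$, with ties broken by a fixed rule. A \emph{separate-oracle learner} is given $\cX$, the numerical parameters, independent samples, and such oracles for $\cG$ and for $\cH$. It can evaluate the returned functions anywhere and has no other information about the classes.
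\end{definition}

In our lower bounds, the learner also knows the distribution of $X$, has unlimited computation between calls, and may output any randomized predictor.

\paragraph{Uniform convergence.}
We use the following standard consequence of the relative deviation bounds in \citet{haussler}. Let $a\in(0,1/2]$, and let a class of $[0,1]$-valued functions take at most $\Pi$ value vectors on any $2m$ points. With probability at least $1-\zeta$ over $m$ samples, each $\varphi$ in the class satisfies
\begin{equation}\label{eq:relative}
 |\widehat\E\varphi-\E\varphi|\le a\,\E\varphi+\frac{C\log(2\Pi/\zeta)}{am}.
\end{equation}

The \emph{cells} of a list of groups $g_1,\ldots,g_K$ are the disjoint sets $g_j\setminus(g_1\cup\dots\cup g_{j-1})$. A set is \emph{$K$-simple} if it is a union of some cells of a list of $K$ groups. For a weight function $w(x,y)$, write $\nu(A)=\E[w(X,Y)\one_A(X)]$, and write $\nuh(A)$ for its empirical version.

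\begin{lemma}[Simple sets]\label{lem:simple}
Fix $w$ with values in $[-1,1]$ and $a\in(0,1/2]$. With probability at least $1-\zeta$ over $m$ samples, for every $K$ and every $K$-simple set $A$,
\[
 |\nuh(A)-\nu(A)|\le a\,\E\bigl[|w|\one_A\bigr]+K\cdot\frac{C(d_G\log(em)+\log(2/\zeta))}{am}.
\]
\end{lemma}

\begin{proof}
By Sauer's lemma, the $K$-simple sets have at most $(2(2em)^{d_G})^K$ traces on $2m$ points. Apply~\eqref{eq:relative} to the positive and negative parts of $w\one_A$, each with failure probability $\zeta2^{-K-1}$, and sum over $K\ge1$.
\end{proof}

The next two results are proved in Appendix~\ref{app:uniform}.

\begin{lemma}[Training on cells]\label{lem:train}
Fix $t\in(0,1]$ and disjoint sets $A_1,\ldots,A_K$, each contained in a group. Draw $m$ samples, and let $h_j\in\cH$ minimize the number of errors on those in $A_j$. With probability at least $1-\zeta$,
\[
 \sum_j\cE(h_j;A_j)\le K\Bigl(3\mu+\frac{C(d_H\log(em)+\log(2K/\zeta))}{tm}\Bigr)+2t\Pr\{1-2\eta(X)<t\}.
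\]
\end{lemma}

\begin{proposition}[Unlimited computation]\label{prop:unrestricted}
For well-specified distributions with noise at most $\eta$, a learner that knows the classes attains $\Err\le\eps$ with probability at least $1-\delta$ from $\wtO((d+\log(1/\delta))/(\beta\eps))$ samples.
\end{proposition}

Order $d_H/(\beta\eps)$ samples are needed even for a single group \citep{massart}.

\section{Learning by covering and retraining}\label{sec:upper}

This section proves Theorem~\ref{thm:main}(a). We give a more general reduction, which holds for arbitrary label and prediction spaces and any loss in $[0,1]$ that has a Bayes predictor $\cs$. It treats training as a black box and needs no capacity bound on the trained predictors. Set
\[
 T=\lceil\log_2(4/\eps)\rceil,\qquad \rho=\frac{\eps}{48T},\qquad \lambda_t=6t\rho,\qquad \theta_t=\lambda_{t-1}+3\rho,\qquad \zeta=\frac{\delta}{3T+1}.
\]

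\begin{definition}[Trainer]
An \emph{$(r,s)$-trainer} receives $K\le16T^2/\eps$ disjoint sets $A_j$, each contained in a group. Using fresh samples, it returns predictors $h_j$ that satisfy $\sum_j\cE(h_j;A_j)\le Kr+s$ with probability at least $1-\zeta$.
\end{definition}

To \emph{retrain} $f$ on a list of groups, call the trainer on the cells $A_j$ of the list and replace $f$ by $h_j$ on $A_j$. This puts the rules $(g_j,h_j)$, in order, at the front of a decision list.

\begin{algorithm}[ht]
\caption{$\textsc{Cover}(w,\theta)$: greedy covering on one sample}\label{alg:cover}
\begin{algorithmic}[1]
\State draw $m$ fresh samples, which define $\nuh$ for the weight $w$; set $U=\emptyset$
\Loop
 \State find $g\in\cG$ maximizing $\nuh(g\setminus U)$ \Comment{one call to the oracle for $\cG$}
 \If{$\nuh(g\setminus U)<\theta$} \Return the list of selected groups \EndIf
 \State select $g$ and set $U=U\cup g$
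\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{CoverAndRetrain}(\eps,\delta)$: learning with separate oracles}\label{alg:main}
\begin{algorithmic}[1]
\State let $f_0$ be any constant predictor
\For{$t=1,\ldots,T$}
 \State run $\textsc{Cover}(w,\theta_t)$ with $w(x,y)=\ell(f_{t-1}(x),y)$
 \State retrain $f_{t-1}$ on the returned list to obtain $f_t$
\EndFor
\State start an empty list $\mathcal L$, and let $W$ always denote the union of its groups
\For{$t=T+1,\ldots,2T$}
 \State run $\textsc{Cover}(w,\theta_t)$ with $w(x,y)=\ell(f_T(x),y)\one\{x\notin W\}$, and append the result to $\mathcal L$
\EndFor
\State \Return the predictor $f$ obtained by retraining $f_T$ on $\mathcal L$
\end{algorithmic}
\end{algorithm}

Let $a=1/(12T)$. We choose $m=\wtO((d_G+\log(1/\delta))/\eps)$ so that, for a weight in $[0,1]$, Lemma~\ref{lem:simple} gives with probability at least $1-\zeta$
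\begin{equation}\label{eq:good}
 |\nuh(A)-\nu(A)|\le a\,\nu(A)+K\rho/4\qquad\text{for all $K$ and all $K$-simple $A$.}
\end{equation}

\begin{theorem}[Reduction to training]\label{thm:reduction}
Let $L(\cs;\cX)\le\eta$, and run Algorithm~\ref{alg:main} with an $(r,s)$-trainer such that
\[
 r\le\frac{\rho\,\eps}{12(\eps+\eta)},\qquad s\le\frac\eps4 .
\]
With probability at least $1-\delta$, $\cE(f;g)\le\eps$ for every $g\in\cG$. The algorithm makes $T+1$ calls to the trainer and $O(T^2/\eps)$ calls to the oracle for $\cG$, all with nonnegative weights. It uses $2Tm$ samples besides those of the trainer.
\end{theorem}

Only the average noise $L(\cs;\cX)$ enters this theorem.

\paragraph{Proof outline.}
Section~\ref{sec:epoch} shows that removing the groups selected by one run of \textsc{Cover} divides a potential by three. In the first loop, retraining gives back a small part of this gain and adds the noise. In the second loop nothing is given back, and the number of selected groups is controlled by the potential left after the first loop.

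\subsection{One epoch}\label{sec:epoch}

For a nonnegative measure $\nu$ on $\cX$ and a price $\lambda\ge0$, define
\[
 \Phi_\lambda(\nu)=\sup_{K\ge0,\ g_1,\ldots,g_K\in\cG}\bigl\{\nu(g_1\cup\dots\cup g_K)-K\lambda\bigr\}.
\]
Then $0\le\Phi_\lambda(\nu)\le\nu(\cX)$, and $\nu(g)\le\lambda+\Phi_\lambda(\nu)$ for every group. Adding a measure of total mass $u$ to $\nu$ increases $\Phi_\lambda$ by at most $u$.

\begin{lemma}[Contraction]\label{lem:epoch}
Let $t\le2T$, let $w$ take values in $[0,1]$, and put $\Phi=\Phi_{\lambda_{t-1}}(\nu)$. Suppose that the sample of $\textsc{Cover}(w,\theta_t)$ satisfies~\eqref{eq:good} and that the run selects $K$ groups with union $U$. Then
\[
 K\le\Phi/\rho\qquad\text{and}\qquad\Phi_{\lambda_t}\bigl(\nu(\,\cdot\setminus U)\bigr)\le\Phi/3 .
\]
\end{lemma}

\begin{proof}
Note that $a\lambda_{t-1}\le a\lambda_t\le\rho$. The selected cells are disjoint, and each has empirical weight at least $\theta_t$. Since $U$ is $K$-simple,
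\[
 K\theta_t\le\nuh(U)\le(1+a)(\Phi+K\lambda_{t-1})+K\rho/4 .
\]
Hence $\frac74K\rho\le(1+a)\Phi$, which gives the first claim.

Let $U'$ be a union of any $K'$ groups. The weights are nonnegative, so the stopping rule gives $\nuh(U'\setminus U)\le K'\theta_t$. The set $U'\setminus U$ is $(K+K')$-simple, and therefore
\[
 (1-a)\,\nu(U'\setminus U)\le K'(\theta_t+\rho/4)+K\rho/4 .
\]
Now $(1-a)\lambda_t\ge\lambda_t-\rho=\theta_t+2\rho$ and $K\rho\le\Phi$. Thus $\nu(U'\setminus U)-K'\lambda_t\le\Phi/(4(1-a))\le\Phi/3$.
\end{proof}

\subsection{Combining the epochs}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
A run of \textsc{Cover} selects at most $1/\theta_t\le16T/\eps$ groups. This bounds the number of calls and makes every input to the trainer admissible. Each weight function and each list of cells is fixed before the corresponding sample is drawn. With probability at least $1-(3T+1)\zeta=1-\delta$, therefore, \eqref{eq:good} holds in every epoch and every training call succeeds. We work on this event.

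For $t\le T$, let $\nu_t=L(f_t;\cdot)$. For $t>T$, let $\nu_t=L(f_T;\cdot\setminus W)$, with $W$ taken after epoch $t$. Epoch $t$ runs \textsc{Cover} for the measure $\nu_{t-1}$. Let $K_t$ be the number of groups it selects, and let $\Phi_t=\Phi_{\lambda_t}(\nu_t)\le1$.

\emph{The first loop.} If $U$ is the union selected in epoch $t\le T$, then $\nu_t$ is the sum of $\nu_{t-1}(\cdot\setminus U)$ and a measure of total mass $L(f_t;U)\le\eta+K_tr+s$. Lemma~\ref{lem:epoch} and $r\le\rho/6$ give
\[
 \Phi_t\le\Phi_{t-1}/3+\Phi_{t-1}/6+\eta+s .
\]
Hence $\Phi_T\le2^{-T}+2(\eta+s)\le2(\eps+\eta)$.

\emph{The second loop.} For $t>T$, Lemma~\ref{lem:epoch} gives $\Phi_t\le\Phi_{t-1}/3$ and $K_t\le\Phi_{t-1}/\rho$. Thus $\Phi_{2T}\le\eps/4$, and the length $K$ of $\mathcal L$ is at most $\frac32\Phi_T/\rho\le3(\eps+\eta)/\rho$. In particular, $Kr\le\eps/4$.

\emph{The output.} Since $\cE(f;\cdot)$ is a nonnegative measure bounded by $L(f;\cdot)$, every group satisfies
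\[
 \cE(f;g)\le L(f_T;g\setminus W)+\cE(f;W)\le\lambda_{2T}+\Phi_{2T}+Kr+s .
\]
Each of the four terms is at most $\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:real}]
Train by one ERM call over $\cH$ per cell, and apply Lemma~\ref{lem:train} with $t=\max\{1-2\eta,\eps/8\}\ge\beta/8$. Its last term is zero if $t=1-2\eta$ and at most $\eps/4$ otherwise. Theorem~\ref{thm:reduction} asks for $r\le\eps^2/(576\,T(\eps+\eta))$. For small enough $c_0$, the term $3\mu$ is at most half of this. The sampling term is at most the other half with $\wtO((\eps+\eta)(d_H+\log(1/\delta))/(\beta\eps^2))$ samples per training call. This proves part~(a).

Under the assumption of the corollary, $\mu=0$ and there is no noise inside any group. The proofs of Theorem~\ref{thm:reduction} and Lemma~\ref{lem:train} use the noise only on finite unions of groups, so they apply with $\eta=0$. The weights given to the oracle for $\cG$ are $0$ or $1$. Each cell is fixed before its training sample is drawn, so that sample is almost surely realizable on it, and any consistent hypothesis is an ERM. Dividing the accuracy $\gamma\eps$ by the probability of a group gives the conditional guarantee.
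\end{proof}

\section{Lower bounds}\label{sec:lower}

All three oracle lower bounds come from one construction. A \emph{template} is a joint law of $S\in\{0,1\}$ and $B,V,Y\in\{-1,+1\}$ such that
\[
 V=B\text{ whenever }S=1,\qquad\Pr\{Y\ne B\mid S,B,V\}\le1/2 .
\]
Here $S$ is membership in the planted group, $B$ is the Bayes label, and $V$ is the value of the planted hypothesis. Let $\psi(b,y)=\Pr\{Y=y\mid B=b\}/\Pr\{Y=y\}$, and let $\E_0$ denote expectation with $B$ and $Y$ drawn independently from their marginals. For $\tau\in(0,1]$, define
\[
 p=\Pr\{S=1\},\qquad \kappa=\min_{b\in\{-1,+1\}}\E\bigl[S\,YB\,\one\{B=b\}\bigr],\qquad I_\tau=\E_0\psi^{1+\tau}-1 .
\]
Thus $\kappa$ is the excess risk on the planted group of the best guess that ignores $B$, and $I_\tau$ measures the dependence between $B$ and $Y$. As both are binary, $I_1=\corr(B,Y)^2$.

\paragraph{The instance.}
Let $512\le k\le\min\{d_G,\tau d_H\}$, $M=2^{\lfloor k/8\rfloor}-1$, and $N=2^{d_H-2}$. Inputs are uniform on a large finite set $\cX$. All of the following draws are independent across inputs.
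\begin{itemize}[leftmargin=2em]
\item At each $x$, draw $(S_x,B_x,V_x)$ from the template. Labels at $x$ follow the conditional law of $Y$ given this triple. Set $g_0(x)=S_x$ and $h_0(x)=V_x$.
\item Each of $g_1,\ldots,g_M$ contains $x$ independently with probability $p$.
\item For $1\le i\le M$, set $h_i(x)=B_x$ if $x\in g_i$. Otherwise, draw $h_i(x)$ afresh from the law of $B$.
\item Draw $N$ \emph{decoys} with independent values from the law of $B$, and $N$ more from the law of $V$.
\end{itemize}
Let $\cG=\{g_0,\ldots,g_M\}$. In the \emph{full instance}, $\cH$ consists of the decoys, the constant $-1$, and $h_0,\ldots,h_M$. The \emph{pruned instance} omits $h_1,\ldots,h_M$. Ties are broken by the lexicographic order of truth tables. The classes have at most $2^{d_G}$ and $2^{d_H}$ members, which bounds their VC dimensions. The full instance is well specified, since the Bayes classifier $x\mapsto B_x$ agrees with $h_i$ on $g_i$ for every $i$.

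\begin{proposition}[The planted functions stay hidden]\label{prop:hide}
Suppose that $\kappa\ge2\eps$ and
\[
 n\max\{\corr(S,Y)^2,\corr(V,Y)^2\}\le k/32,\qquad n\,p\,I_\tau\le\tau d_H/8 .
\]
If $\cX$ is large enough, every separate-oracle learner with $n$ samples and at most $2^{k/32}$ calls has $\Err>\eps$ with probability at least $0.9$ over the full instance and its own run. The same holds for the pruned instance, without the condition on $I_\tau$.
\end{proposition}

\paragraph{Proof outline.}
Run the learner with $g_0,h_0,\ldots,h_M$ deleted from the oracles. If a deleted function were independent of the sample, it would be exchangeable with exponentially many others and would rarely be the best answer to a query. We remove this assumption by a change of measure, for one deleted function at a time. This is essential, since the deleted functions are strongly informative together. The full proof is in Appendix~\ref{app:hide}.

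\begin{lemma}[A template for bounded noise]\label{lem:template}
Let $\eps\le1/32$ and $8\eps\le\eta\le1/2-8\eps$, and let $\tau=1/\log_2(1/\eta)$. There is a template with noise at most $\eta$ in which each of $S$ and $V$ is independent of $Y$, and
\[
 p=4\eps/\eta,\qquad\kappa=2\eps,\qquad I_\tau\le64\eps(1-2\eta),\qquad\E[Y\one\{B=+1\}]\le4\eps .
\]
\end{lemma}

\begin{proof}
Write $\bar\beta=1-2\eta$ and $\sigma=p\eta(1-\eta)/2\le2\eps$. We have $p\le1/2$. Also $p\le\bar\beta$: if $\eta\ge1/4$ then $p\le16\eps\le\bar\beta$, and otherwise $\bar\beta>1/2$.

\emph{Construction.} Given $S=j$, let $B=+1$ with probability $\pi_j$, and given also $B=+1$, let $Y=+1$ with probability $u_j$, where
\[
 \pi_1=\frac\eta2,\quad u_1=1,\qquad\pi_0=\frac{\sigma}{(1-p)\bar\beta}\le\eta,\quad u_0=1-\eta .
\]
Given $S=j$ and $B=-1$, let $Y=+1$ with probability $(\eta-\pi_ju_j)/(1-\pi_j)\in[0,\eta]$. Finally, let $V=(2S-1)B$. The noise is at most $\eta$, and $\Pr\{Y=+1\mid S\}=\eta$, so $S$ is independent of $Y$.

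Let $B',V',Y'$ be the indicators that $B,V,Y$ equal $+1$. For both values of $j$,
\[
 \Pr\{S=j\}\Cov(B',Y'\mid S=j)=\Pr\{S=j\}\,\pi_j(u_j-\eta)=\sigma .
\]
Hence $\Cov(B',Y')=2\sigma$ and $\Cov(V',Y')=\sigma-\sigma=0$. Uncorrelated binary variables are independent. The two terms in $\kappa$ are $p\eta/2=2\eps$ and $p(1-3\eta/2)\ge p\eta/2$. Moreover, $\E[YB']=2\eps+\sigma\le4\eps$.

\emph{The bound on $I_\tau$.} Let $\phi(z)=z(z^\tau-1)-\tau(z-1)$, so that $I_\tau=\E_0\phi(\psi)$. Concavity of $z^\tau$ gives $\phi(z)\le(z-1)^2$. Since $\psi\le1/\eta$, we have $\psi^\tau\le2$, and so also $\phi(\psi)\le\psi+1$. Further,
\[
 \E_0\bigl[(\psi-1)^2\one\{B=b\}\bigr]=\frac{(2\sigma)^2}{\eta(1-\eta)\Pr\{B=b\}}=\frac{2\sigma p}{\Pr\{B=b\}},
 \qquad\Pr\{B=+1\}=2\eps+\frac\sigma{\bar\beta}\le\frac12 .
\]
If $\eta\ge1/4$, use the quadratic bound for both values of $b$. Each has probability at least $\sigma/\bar\beta$, so $I_\tau\le4p\bar\beta\le64\eps\bar\beta$. If $\eta<1/4$, use the quadratic bound for $b=-1$ and the linear one for $b=+1$. Then $I_\tau\le4\sigma p+2\Pr\{B=+1\}\le16\eps\le32\eps\bar\beta$.
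\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
\emph{The case $\eta\ge8\eps$.} Apply Lemma~\ref{lem:template} with $\eta'=\min\{\eta,1/2-8\eps\}$. Then $\eta'\ge\max\{\eta/2,8\eps\}$, $1-2\eta'\le16\beta$, and $\tau\ge1/\log_2(1/\eps)$, so the value of $k$ in the theorem is admissible. Both correlations vanish, and $pI_\tau\le C\eps^2\beta/\eta$. For small enough $c_0$, Proposition~\ref{prop:hide} applies to the full instance, and averaging gives a fixed instance as in part~(b).

For part~(c), use the pruned instance. On $g_0$, the hypothesis $h_0$ has no excess risk. For $i\ge1$, the quantity $\cE(-1;g_i)$ is an average of $|\cX|$ independent bounded terms with mean $p\,\E[Y\one\{B=+1\}]\le16\eps^2/\eta'$. For large $\cX$, with probability at least $0.99$ we thus have $\mu\le17\eps^2/\eta'\le40\eps^2/(\eps+\eta)$. Averaging over the instances with this property proves part~(c).

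\emph{The case $\eta<8\eps$.} Here part~(b) follows from the classical noiseless argument \citep{ehrenfeucht}. Take $\cG=\{\cX\}$ and $d_H$ shattered points with uniformly random fixed labels. Spread mass $8\eps$ evenly over $d_H-1$ of them. If $n\le(d_H-1)/(320\eps)$, then with probability at least $0.9$ at least three quarters of these points are unseen. By Hoeffding's inequality, the error on the unseen points then exceeds $\eps$ with probability at least $0.99$.

For part~(c), let $p=4\eps$, and let $Y=B$ be uniform and independent of $S$. When $S=0$, let $V=B$ with probability $(1/2-p)/(1-p)$ and $V=-B$ otherwise. Then each of $S$ and $V$ is independent of $Y$, and $\kappa=2\eps$. The pruned instance has $\mu\le3\eps\le40\eps^2/(\eps+\eta)$ with probability at least $0.99$ for large $\cX$, and we conclude as before.
\end{proof}

\section{Uniform noise}\label{sec:rcn}

This section proves Theorem~\ref{thm:rcn}. When the noise rate is known, the weight $\one\{f(x)\ne y\}-\eta$ is an unbiased estimate of the excess risk. It can be negative, so empirical weights are no longer subadditive and Lemma~\ref{lem:epoch} does not apply. We use the following replacement.

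\begin{lemma}[Covering with signed weights]\label{lem:signed}
Let $w$ take values in $[-1,1]$ and satisfy $\E[w\mid X]\ge0$. Suppose that $w$ vanishes outside a set $R\subseteq\cX$ with $\Pr\{X\in g\cap R\}\le p$ for every group. Let $\lambda\ge0$, $\rho\in(0,1)$, and $J=\lceil\log_2(1/\rho)\rceil+1$. With $\wtO((d_G+\log(1/\zeta))(p/\rho^2+1/\rho))$ samples and $O(J^2/\rho)$ calls to the oracle for $\cG$, one can select $K$ groups with union $U$ such that, with probability at least $1-\zeta$,
\[
 K\le\Phi_\lambda(\nu)/\rho\qquad\text{and}\qquad\nu(g\setminus U)\le\lambda+(J+2)\rho\quad\text{for every }g\in\cG .
\]
\end{lemma}

\paragraph{Proof outline.}
We keep $J$ samples with increasing thresholds and always select on the lowest sample that finds a heavy cell. Every cell selected on sample $j+1$ witnesses a discrepancy between samples $j$ and $j+1$. These cells are disjoint, so the discrepancies add up, and a counting argument shows that the number of selections halves from each sample to the next. The last sample selects nothing and certifies the result. The full proof is in Appendix~\ref{app:signed}.

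\begin{proof}[Proof of Theorem~\ref{thm:rcn}]
Let $p=\sqrt\eps$ and $\bar\beta=1-2\eta$.

\emph{Part (a).} Let $T=\lceil\log_2(4/\eps)\rceil$, and give each of the $2T+2$ covering and training calls below failure probability $\delta/(2T+2)$. By Lemma~\ref{lem:train} with $t=\bar\beta$, training on $K$ cells leaves total excess risk at most $Kr$ when it uses $\wtO((d_H+\log(1/\delta))/r)$ samples.

First apply Lemma~\ref{lem:signed} with $w=1$, mass bound $1$, $\lambda=0$, and a step $\rho_0=\Theta(p/\log(2/\eps))$. This uses $\wtO((d_G+\log(1/\delta))/\eps)$ samples. It gives at most $1/\rho_0$ groups, and the complement $R$ of their union satisfies $\Pr\{X\in g\cap R\}\le p$ for every $g$. Train on their cells and keep these rules at the front of the list. The total excess risk outside $R$ is at most $r/\rho_0$.

Next choose $\rho=\Theta(\eps/\log^2(2/\eps))$ with $T(J+2)\rho\le\eps/4$, and let $\lambda_t=t(J+2)\rho$. Start with a constant predictor on $R$. For $t=1,\ldots,T$, apply Lemma~\ref{lem:signed} with price $\lambda_{t-1}$ and
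\[
 w(x,y)=\one_R(x)\bigl(\one\{f_{t-1}(x)\ne y\}-\eta\bigr),
\]
whose measure is $\nu_{t-1}=\cE(f_{t-1};\cdot\cap R)$. Retrain on the intersections of the $K_t$ selected cells with $R$ to obtain $f_t$. Outside these cells, every group has $\nu_t$-measure at most $\lambda_t$. Hence
\[
 \Phi_{\lambda_t}(\nu_t)\le K_tr\le(r/\rho)\,\Phi_{\lambda_{t-1}}(\nu_{t-1}).
\]
Take $r=\frac12\min\{\rho,\eps\rho_0\}$, so that $1/r=\wtO(\eps^{-3/2})$. Every group then has $\cE(f_T;g)\le r/\rho_0+\lambda_T+2^{-T}\le\eps$. Since also $p/\rho^2=\wtO(\eps^{-3/2})$, the sample size is as claimed.

\emph{Part (b).} Let $\Pr\{S=1\}=p$. Given $S=1$, let $B=+1$ with probability $2\eps/(\bar\beta p)$, and let $V=B$. For small $\eps$, this probability and $p$ are at most $1/2$. Given $S=0$, let $B=-1$ and let $V$ be uniform. Obtain $Y$ by flipping $B$ independently with probability $\eta$. Then $\kappa=2\eps$.

With primes denoting indicators as before, $\E[Y'\mid S,B,V]=\eta+\bar\beta B'$ and $\E B'=2\eps/\bar\beta$. Hence $|\Cov(S,Y')|$ and $|\Cov(V',Y')|$ are at most $2\eps$. Also $\Var Y'\ge\eta/2$, $\Var S\ge p/2$, and $\Var V'\ge1/8$. Therefore
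\[
 \corr(S,Y)^2\le\frac{16\eps^2}{p\eta},\qquad\corr(V,Y)^2\le\frac{64\eps^2}{\eta},\qquad pI_1=\frac{p\bar\beta^2\Var B'}{\Var Y'}\le\frac{4p\eps}{\eta}.
\]
All three are at most $64\eps^{3/2}/\eta$. Proposition~\ref{prop:hide} with $\tau=1$ applies whenever $n\le\eta k/(2048\,\eps^{3/2})$.
\end{proof}

\section{Discussion}

Auditing and retraining are enough for sample-optimal multi-group learning when labels are nearly noiseless. When they are noisy, the learner must retrain on about $\eta/\eps$ groups without knowing which of them need it, and the errors of those models can accumulate on a single group. The same factor multiplies the misspecification. Our lower bounds show that no other use of the two oracles avoids either cost.

Several questions remain. First, our lower bounds are for random classes accessed through oracles. Do the same gaps hold, under a cryptographic assumption, for explicit classes with polynomial-time ERM? Second, we have not optimized the logarithmic factors, and we do not know whether the term $d_G/\eps$ is necessary when $d_G$ is much larger than $d_H$. Third, Theorem~\ref{thm:reduction} holds for every bounded loss, while the lower bounds are for classification. Is the reduction also optimal for regression?

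\appendix

\section{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

\begin{lemma}[One more random function]\label{lem:exchange}
Let $F_0,\ldots,F_N$ be independent and identically distributed functions. Suppose that an algorithm, whose other inputs and coins are independent of them, makes at most $q$ calls to the ERM oracle for $\{F_1,\ldots,F_N\}$ with lexicographic tie-breaking. The probability that adding $F_0$ would change the answer to one of its queries is at most $q/(N+1)$.
\end{lemma}

\begin{proof}
Run the algorithm with the oracle for $\{F_0,\ldots,F_N\}$. Call an index $i$ \emph{exposed} if some answer equals $F_i$ and no $F_j$ with $j\ne i$. The two runs agree until $0$ is first exposed, so the event in the lemma is the event that $0$ is exposed. At most $q$ indices are exposed, and all are equally likely to be.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
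Let $q=2^{k/32}$. For large $\cX$, the $n$ sample inputs are distinct with probability at least $0.99$. Condition on distinct inputs $X_1,\ldots,X_n$.

Call $g_0,h_0,\ldots,h_M$ \emph{hidden}; in the pruned instance only $g_0$ and $h_0$ are hidden. The \emph{reduced run} uses the same sample and coins, with the hidden functions removed from the lists that define the two classes. It is determined by the tuple $\Omega$ consisting of the labels, the coins, $g_1,\ldots,g_M$, and the decoys. For hidden $F$, let $E_F$ be the event that restoring $F$ alone would change the answer to some query of the reduced run. This event is determined by $(\Omega,F)$. Each answer is the maximum in a total order determined by the query. Hence, if no $E_F$ occurs, the real and reduced runs coincide.

\emph{Independent copies.} Let $P_F$ be the law of $(\Omega,F)$, and let $Q_F$ be the product of its two marginals. Under $Q_F$, the group $g_0$ is an independent copy of $g_1$, and each hidden hypothesis is an independent copy of a member of one decoy family. The labels are independent of $g_1,\ldots,g_M$ and of the decoys. To change an answer, $F$ must beat all members of its family. We apply Lemma~\ref{lem:exchange} to that family, treating the rest of $\Omega$ as input, and obtain
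\[
 Q_{g_0}(E_{g_0})\le\frac q{M+1}\le2^{1-3k/32},\qquad Q_{h_i}(E_{h_i})\le\frac q{N+1}\le2^{-3d_H/4}\quad(0\le i\le M).
\]

\emph{Change of measure.} The values of a single hidden function outside the sample are independent of $\Omega$. The ratio $\Lambda_F=dP_F/dQ_F$ is therefore a product over the sample points, and its factors are independent under $Q_F$.

For $F=g_0$, each factor is the density of $(S,Y)$ with respect to the product of its marginals. Its second moment is $1+\corr(S,Y)^2$. Thus $\E_{Q_F}\Lambda_F^2\le e^{k/32}\le2^{k/16}$, and the Cauchy--Schwarz inequality gives
\[
 P_F(E_F)\le\bigl(2^{k/16}\,2^{1-3k/32}\bigr)^{1/2}=2^{1/2-k/64}<0.01 .
\]
The same bound holds for $F=h_0$, with $V$ in place of $S$.

For $F=h_i$ with $i\ge1$, the $j$-th factor is $\psi(h_i(X_j),Y_j)$ if $X_j\in g_i$, and it is $1$ otherwise. Hence $\E_{Q_F}\Lambda_F^{1+\tau}=(1+pI_\tau)^n\le e^{\tau d_H/8}\le2^{\tau d_H/4}$. By H\"older's inequality,
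\[
 P_F(E_F)\le\bigl(2^{\tau d_H/4}\,Q_F(E_F)^\tau\bigr)^{1/(1+\tau)}\le2^{-\tau d_H/4}\le2^{-k/4}.
\]
The sum over $1\le i\le M$ is at most $2^{-k/8}$. So the two runs coincide with probability at least $0.97$.

\emph{The reduced run fails.} Condition on $\Omega$, which fixes the output $f$ of the reduced run. Let $f_x(b)$ be the probability that it predicts $b$ at $x$. By~\eqref{eq:excess},
\[
 \Err(f)\ge L(f;g_0)-L(h_0;g_0)=\frac1{|\cX|}\sum_xS_x(1-2\eta(x))f_x(-B_x).
\]
All terms lie in $[0,1]$. Those outside the sample are independent given $\Omega$, and each has mean
\[
 \sum_bf_x(-b)\,\E[S\,YB\,\one\{B=b\}]\ge\kappa\ge2\eps .
\]
For large $\cX$, Hoeffding's inequality gives $\Err(f)>\eps$ with probability at least $0.99$. The three exceptional events have total probability below $0.1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:signed}}\label{app:signed}

Let $\Gamma=d_G\log(eJm)+\log(8J^2/(\rho\zeta))$, where $m$ is chosen so that $m\ge C'J^2\Gamma(p/\rho^2+1/\rho)$ for a large constant $C'$. Draw $J$ independent samples of size $m$, with empirical weights $\nuh_1,\ldots,\nuh_J$, and set $\theta_j=\lambda+(j+1)\rho$.

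Start with $U=\emptyset$. In each step, use the oracle to find the least $j$ with $\max_g\nuh_j(g\setminus U)\ge\theta_j$. Select the returned group \emph{at level $j$} and add it to $U$. Stop when there is no such $j$. Let $K_j$ be the number of selections at level $j$, and let $W_j$ be the union of their cells. The cells are disjoint, so $K_j\theta_j\le\nuh_j(W_j)\le1$. Thus $K_j\le1/(2\rho)$, which bounds the number of calls.

Apply Lemma~\ref{lem:simple} to each sample twice: to $w$ with $a=\min\{1/2,\rho/(2Jp)\}$, and to $\one_R$ with $a=1/2$. A $K$-simple set $A$ has $\E[|w|\one_A]\le Kp$. With probability at least $1-\zeta/2$, therefore,
\begin{equation}\label{eq:signed}
 |\nuh_j(A)-\nu(A)|\le K\rho/J\qquad\text{for all $j$, all $K$, and all $K$-simple $A$,}
\end{equation}
and each set $g\cap R$ contains at most $C(pm+\Gamma)$ points of each sample.

\paragraph{The number of groups.}
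Let $K=\sum_jK_j$. Each $W_j$ is $K$-simple, so
\[
 \nu(U)=\sum_j\nu(W_j)\ge\sum_jK_j\theta_j-K\rho\ge K(\lambda+\rho).
\]
Hence $\Phi_\lambda(\nu)\ge K\rho$.

\paragraph{The selections halve at each level.}
Fix $j<J$. A cell selected at level $j+1$ had weight below $\theta_j$ on sample $j$. Summing over these cells gives
\begin{equation}\label{eq:gap}
 \nuh_{j+1}(W_{j+1})-\nuh_j(W_{j+1})\ge K_{j+1}\rho .
\end{equation}
Pair the $i$-th examples of samples $j$ and $j+1$. Condition on the unordered pairs and on the other samples. What remains random is one fair sign per pair, which says how the pair is split.

The \emph{record} of the run lists, for each of the $u=K_j+K_{j+1}$ selections at these two levels, its step number, its level, and the trace of its group on all $Jm$ inputs. The record determines the trace of every cell, by induction on the steps. Indeed, the earlier traces determine the queries and answers at the other levels. If a step is absent from the record, its selection is made by the lowest other level that meets its threshold.

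There are at most $((J/\rho)(eJm)^{d_G})^u$ records of length $u$. Fix one, and let $n_W$ be the number of the $2m$ paired examples that it places in $W_{j+1}\cap R$. For this fixed trace, $m$ times the left side of~\eqref{eq:gap} is a sum of independent signs whose squared coefficients total at most $2n_W$. By Hoeffding's inequality, it exceeds $2\sqrt{n_Wu\Gamma}$ with probability at most $e^{-u\Gamma}$. Take a union bound over all records, all $u\ge1$, and all $j$. With probability at least $1-\zeta/4$, the actual run satisfies $mK_{j+1}\rho\le2\sqrt{n_Wu\Gamma}$ for every $j$. Since $n_W\le CK_{j+1}(pm+\Gamma)$,
\[
 K_{j+1}\le C\Bigl(\frac{p\Gamma}{m\rho^2}+\frac{\Gamma^2}{m^2\rho^2}\Bigr)u\le\frac{K_j+K_{j+1}}3 .
\]
Thus $K_{j+1}\le K_j/2$. It follows that $K_J\le2^{1-J}/(2\rho)<1$, so $K_J=0$.

\paragraph{The remaining weight.}
Let $U^\circ$ be the output of the procedure run with only the first $J-1$ samples. It is independent of sample $J$. As in~\eqref{eq:signed}, Lemma~\ref{lem:simple} for the weight $w\one\{x\notin U^\circ\}$ gives, with probability at least $1-\zeta/4$, that $\nu(g\setminus U^\circ)\le\nuh_J(g\setminus U^\circ)+\rho$ for every $g$. When $K_J=0$ we have $U=U^\circ$, and the stopping rule gives $\nu(g\setminus U)\le\theta_J+\rho=\lambda+(J+2)\rho$. \qed

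\section{Proofs of the training bounds}\label{app:uniform}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
Fix $A=A_j$. The excess loss of $h$ on $A$ is the difference of the indicators of $\{x\in A,\ h(x)\ne\cs(x),\ y=\cs(x)\}$ and $\{x\in A,\ h(x)\ne\cs(x),\ y\ne\cs(x)\}$. Apply~\eqref{eq:relative} to both classes, with $a=t/2$ and failure probability $\zeta/(2K)$. By~\eqref{eq:excess},
\[
 t\Pr\{X\in A,\ h(X)\ne\cs(X)\}\le\cE(h;A)+t\Pr\{X\in A,\ 1-2\eta(X)<t\}.
\]
The empirical excess risk therefore satisfies, for all $h\in\cH$,
\begin{equation}\label{eq:bernstein}
 |\widehat\cE(h;A)-\cE(h;A)|\le\tfrac12\cE(h;A)+b_A,
\end{equation}
where
\[
 b_A=\frac t2\Pr\{X\in A,\ 1-2\eta(X)<t\}+\frac{C(d_H\log(em)+\log(2K/\zeta))}{tm}.
\]
Since $h_j$ minimizes $\widehat\cE(\cdot;A)$, we get $\cE(h_j;A)\le3\inf_h\cE(h;A)+4b_A$. The infimum is at most $\mu$, because $A$ lies in a group. Summing over the disjoint sets proves the lemma.
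\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unrestricted}]
As in \citet{ardeshir}, consider the classifiers that agree on each group with some member of $\cH$. Output any such $f$ whose empirical risks satisfy $\widehat L(f;g)\le\widehat L(h;g)+\eps/4$ for all $g$ and $h$.

Repeat the proof of~\eqref{eq:bernstein} uniformly over all pairs $(g,h)$, with $A=g$ and $t=\max\{1-2\eta,\eps/8\}$. With the stated number of samples, it holds with $\eps/4$ in place of $b_A$. On this event $\widehat\cE(h;g)\ge-\eps/4$ for every pair, so $\cs$ is feasible. On each group, both $f$ and $\cs$ agree with members of $\cH$. Hence $\widehat\cE(f;g)\le\eps/4$, and~\eqref{eq:bernstein} gives $\cE(f;g)\le\eps$.
\end{proof}

\end{document}
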